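# A short proof of the upper bounds for the multiple effects low-rank model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robin, Klopp and Moulines bounded the error of a doubly penalized likelihood estimator of a low-rank matrix plus sparse effects, observed through incomplete exponential family data. We give an elementary proof of their main theorem, in a slightly stronger form. The sparse component needs no probabilistic argument. For the low-rank component, one inequality, proved one entry at a time, replaces symmetrization, contraction, Talagrand's inequality and peeling.

## 1 Introduction

Tables of medical, ecological or rating data often combine continuous, binary and count variables, and many of their cells are empty. Their structure typically has two sources: a few effects of known shape, such as those of a hospital or a species, and an interaction of low rank.

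Robin, Klopp and Moulines [2018], hereafter RKM, describe such data by a matrix $W\in\mathbb R^{m_1\times m_2}$ whose entries are independent, $W_{ij}$ having density

$$y\mapsto h_j(y)\exp\{yX^0_{ij}-g_j(X^0_{ij})\},\qquad X^0=\sum_{k=1}^N\alpha^0_kU_k+L^0. \tag{1}$$

The matrices $U_k$ are known, $\alpha^0$ is sparse and $L^0$ has low rank. One observes a mask $\Omega=(\omega_{ij})\in\{0,1\}^{m_1\times m_2}$, independent of $W$, and the entrywise product $Y=W\odot\Omega$. The main theorem of RKM, their Theorem 1, bounds the errors of a penalized estimator of $(L^0,\alpha^0)$. Their Theorem 2 gives the bounds for explicit penalties. Quasi-likelihood versions appear in Robin et al. [2018, 2020].

Their proof follows the restricted strong convexity method of Negahban and Wainwright [2012], Klopp [2015] and Klopp et al. [2017]. The error is first placed in a constrained set, which is then peeled into shells. On each shell one applies Talagrand's inequality, symmetrization and contraction. RKM do this once for each component, using seven lemmas. Peeling is still used for related models [Fouda et al., 2026], and we know of no proof of the theorem that departs from this scheme.

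In learning theory, localization has been replaced by a quadratic offset inside the supremum [Liang et al., 2015; Zhivotovskiy and Hanneke, 2016]. The closest result to our key lemma is that of Kanade et al. [2022], who bound exponential moments of offset processes with an exponential Efron–Stein inequality. We borrow the offset from these works, together with two classical ideas. One is to tensorize an inequality of the form $\mathbb Ee^{Z}\,\mathbb Ee^{-Z'}\le1$, as in property $(\tau)$ of Maurey [1991]. The other is to compare two maximizers, as in the proof of the contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12].

Our proof rests on two observations. First, the condition that RKM impose on the $\ell_1$ penalty forces $\hat\alpha=0$, which settles the sparse component. Second, the mask can be compared directly with the noise, entry by entry. This gives restricted strong convexity for all bounded matrices at once, with no constrained set. The resulting proof of the main theorem cites no result on empirical processes or random matrices. The minimax lower bound of RKM is a separate result, which we do not revisit.

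Section 2 states the results and Section 3 illustrates them. Section 4 proves the theorems, with two lemmas deferred to the appendices. Our notation is as follows.

- $d=m_1+m_2$, $M=\max(m_1,m_2)$, $r=\operatorname{rank}L^0$, and $s$ is the number of nonzero entries of $\alpha^0$.
- $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the operator, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.
- $\mathsf f_U(\alpha)=\sum_k\alpha_kU_k$ and $u=\max_k\|U_k\|_1>0$.
- $\pi_{ij}=\mathbb P(\omega_{ij}=1)$, $\|B\|_\Omega^2=\sum\omega_{ij}B_{ij}^2$ and $\|B\|_\Pi^2=\sum\pi_{ij}B_{ij}^2$.
- $\beta$ is an upper bound on the row and column sums of $(\pi_{ij})$.
- $\epsilon$ is a matrix of independent uniform signs, independent of the data, $\Sigma_R=\Omega\odot\epsilon$ and $R=\mathbb E\|\Sigma_R\|$.

## 2 Assumptions and main results

The assumptions are those of RKM, with $\nu$ standing for their constant æ. Their orthogonality condition between $L^0$ and the active $U_k$ is not needed.

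**H 1.** *The entries of the $U_k$ lie in $[-1,1]$, and $\sum_k|(U_k)_{ij}|\le\nu$ for all $i,j$.*

**H 2.** *There is $\kappa>0$ such that $\|\mathsf f_U(\alpha)\|_F\ge\kappa\|\alpha\|_2$ for all $\alpha$.*

**H 3.** *There is a known $a>0$ such that $\|L^0\|_\infty\le a$ and $\|\alpha^0\|_\infty\le a$.*

**H 4.** *There are $\sigma_-,\sigma_+,\gamma>0$ such that each $g_j$ is twice differentiable, with $\sigma_-^2\le g_j''(x)\le\sigma_+^2$ for $|x|\le(1+\nu)a+\gamma$.*

**H 5.** *The $\omega_{ij}$ are independent, and $\pi_{ij}\ge p>0$.*

Throughout, $C$ denotes a constant depending only on $(a,\nu,\sigma_-,\sigma_+,\gamma)$. We write $\zeta_{ij}=g_j'(X^0_{ij})-W_{ij}$ for the noise and set $b=\max(\sigma_+,1/\gamma)$.

**Lemma 1.** *Each $\zeta=\zeta_{ij}$ is centered, has variance in $[\sigma_-^2,\sigma_+^2]$, and satisfies*

$$\mathbb Ee^{z|\zeta|}\le2e^{\sigma_+^2z^2/2}\quad(0\le z\le\gamma),\qquad \mathbb Ee^{|\zeta|/b}\le4,\qquad \mathbb E|\zeta|\ge\frac{\sigma_-^4}{24b^3}.$$

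*Proof.* For $x=X^0_{ij}$ and $|z|\le\gamma$, we have $\log\mathbb Ee^{-z\zeta}=g_j(x+z)-g_j(x)-zg_j'(x)\le\sigma_+^2z^2/2$. This gives the mean, the variance and both exponential moments. Hence $\mathbb E|\zeta|^3\le24b^3$, and the last claim follows from $(\mathbb E\zeta^2)^2\le\mathbb E|\zeta|\,\mathbb E|\zeta|^3$. □

The negative log-likelihood is $\mathcal L(X)=\sum\omega_{ij}\{g_j(X_{ij})-Y_{ij}X_{ij}\}$. Its gradient at $X^0$ is $G=(\omega_{ij}\zeta_{ij})$. The estimator is any solution of

$$(\hat L,\hat\alpha)\in\operatorname*{argmin}_{\|L\|_\infty\le a,\ \|\alpha\|_\infty\le a}\big\{\mathcal L(L+\mathsf f_U(\alpha))+\lambda_1\|L\|_*+\lambda_2\|\alpha\|_1\big\}. \tag{2}$$

**Upper bounds.** Let $\Delta L=\hat L-L^0$ and $\Delta\alpha=\hat\alpha-\alpha^0$. The conditions of RKM on the penalties are

$$\lambda_1\ge2\|G\|,\qquad\lambda_2\ge2u\big(\|G\|_\infty+2\sigma_+^2(1+\nu)a\big). \tag{3}$$

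**Theorem 1.** *Assume **H** 1–5. With probability at least $1-3/d$, for all $\lambda_1,\lambda_2$ satisfying (3), we have $\hat\alpha=0$ and*

$$\text{(i)}\qquad\kappa^2\|\Delta\alpha\|_2^2\le\|\mathsf f_U(\Delta\alpha)\|_F^2\le\nu au\|\alpha^0\|_1\le\frac{\lambda_2\|\alpha^0\|_1}{4\sigma_+^2},$$

$$\text{(ii)}\qquad\|\Delta L\|_F^2\le C\left\{\frac{r\lambda_1^2}{p^2}+\frac{u\|\alpha^0\|_1+\log d}{p}\right\}.$$

*On the same event, for $\lambda_1>0$ and an absolute constant $C_0$,*

$$\text{(iii)}\qquad\|\Delta L\|_F^2\le C_0\left\{\frac r{p^2}\Big(\frac{\lambda_1}{\sigma_-^2}+aR\Big)^2+\frac{\lambda_2\|\alpha^0\|_1}{p}\Big(\frac1{\sigma_-^2}+\frac{aR}{\lambda_1}\Big)+\frac{a^2\log d}{p}\right\}.$$

*Proof.* See Section 4.1. □

For comparison, Theorem 1 of RKM asserts, with probability $1-8/d$, the bound $C\Phi_\alpha$ in (i) and the bound $C\{r\lambda_1^2/(p^2\sigma_-^4)+(1+\nu)a\Phi_L\}$ in (ii), where

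$$\Phi_\alpha=\frac{\|\alpha^0\|_1}{p}\Big\{\frac{\lambda_2}{\sigma_-^2}+a^2u\,\mathbb E\|\Sigma_R\|_\infty\Big\}+\frac{a^2\log d}{p^2},$$

$$\Phi_L=\frac{rR^2}{p^2}+\frac{\|\alpha^0\|_1}{p}\Big\{\frac{\lambda_2}{(1+\nu)a\lambda_1}+u\,\mathbb E\|\Sigma_R\|_\infty\Big\}+\Phi_\alpha.$$

Both bounds follow from ours. The right side of (i) is at most $\Phi_\alpha/4$, and (3) gives $(u\|\alpha^0\|_1+\log d)/p\le C\Phi_\alpha\le C\Phi_L$. Since $\hat\alpha=0$, the bound on $\Delta\alpha$, here as in RKM, reflects only the size of $\alpha^0$.

*Remark on constants.* RKM call their constant numerical, and Robin et al. [2020] specify that it is independent of $m_1$, $m_2$ and $p$. In their bound on $\Delta L$ it must depend on $a$. To see this, take $m_1=m_2=n$, $\pi_{ij}=1/2$, standard Gaussian noise, $\nu=1$, $\alpha^0=0$ and $\lambda_1=2\|G\|$. Give $L^0$ independent uniform entries $\pm a$ with $a=\sqrt n$. The unobserved entries force an error of order $n^3$, whereas an absolute constant would give $O(n^{5/2})$. Part (iii) is the form that holds with an absolute constant. Its factors $a^2R^2$ and $aR/\lambda_1$ also arise in the argument of RKM, when their residual $\mathsf D_X$ is rescaled.

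Explicit penalties require an estimate on $G$. Fix any $c^*>0$, for instance the absolute constant used by RKM. In the next two statements, constants may also depend on $c^*$.

**Lemma 2.** *There is a constant $d_0$ such that, for $d\ge d_0$ and with probability at least $1-3/d$, we have $\|G\|_\infty\le6\gamma^{-1}\log d$ and*

$$G=G'+G'',\qquad\|G'\|\le c^*\sigma_+\sqrt{\beta\log d},\qquad\|G''\|_1\le C(p^{-1}+\log d).$$

*Proof.* See Appendix B. □

**Theorem 2.** *Assume **H** 1–5, and take*

$$\lambda_1=2c^*\sigma_+\sqrt{\beta\log d},\qquad\lambda_2\ge12u\big(\gamma^{-1}\log d+2\sigma_+^2(1+\nu)a\big).$$

*With probability at least $1-4/d$,*

$$\kappa^2\|\Delta\alpha\|_2^2\le\|\mathsf f_U(\Delta\alpha)\|_F^2\le C(u\|\alpha^0\|_1+1),\qquad\|\Delta L\|_F^2\le C\left\{\frac{(r\beta+1)\log d}{p^2}+\frac{u\|\alpha^0\|_1}{p}\right\}.$$

*Proof.* See Section 4.2. □

This implies Theorem 2 of RKM. Up to constants, both of their bounds contain $u\|\alpha^0\|_1/p+p^{-2}\log d$, and the second also contains $r\beta p^{-2}\log d$. Their lower bounds on $d$ and $M$ are not required.

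## 3 Examples

Suppose that $r,s\ge1$ and that sampling is nearly uniform, with $\beta$ of order $Mp\ge1$. The table gives the rates of Theorem 2, up to constants and logarithms, for the three dictionaries considered by RKM. Here $n_{\max}$ is the size of the largest group. These rates do not use **H** 2.

| Model | The $U_k$ are indicators of | $u$ | $\lVert\mathsf f_U(\Delta\alpha)\rVert_F^2$ | $\lVert\Delta L\rVert_F^2$ |
|---|---|---|---|---|
| Multilevel | a group within a column | $n_{\max}$ | $sn_{\max}$ | $(rM+sn_{\max})/p$ |
| Log-linear | a row or a column | $M$ | $sM$ | $(r+s)M/p$ |
| Robust completion | an entry | $1$ | $s$ | $(rM+s)/p$ |

## 4 Proofs

### 4.1 Proof of Theorem 1

The probabilistic content of the theorem is the following lemma.

**Lemma 3.** *Assume **H** 5. Let $\eta$ be a matrix independent of $\Omega$, with independent centered entries such that $\mathbb E|\eta_{ij}|\ge4$ and $\mathbb Ee^{|\eta_{ij}|/w}\le4$ for some $w\ge2$. Let $\tau$ satisfy $\mathbb P(\|\Omega\odot\eta\|\le\tau)\ge1/d$. Then, with probability at least $1-1/d$,*

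$$\tfrac12\|B\|_\Pi^2\le\|B\|_\Omega^2+\tau\|B\|_*+32w^2\log d\qquad\text{for all }B\text{ with }\|B\|_\infty\le1. \tag{4}$$

*Proof.* See Appendix A. □

The first three steps below are deterministic.

**Step 1: the sparse component.** For a feasible pair $(L,\alpha)$, the matrix $X=L+\mathsf f_U(\alpha)$ has entries bounded by $(1+\nu)a$, and so does $X^0$. By **H** 4 and (3),

$$\|\nabla\mathcal L(X)\|_\infty\le\|G\|_\infty+2\sigma_+^2(1+\nu)a\le\frac{\lambda_2}{2u}.$$

Since $\|\mathsf f_U(\alpha)\|_1\le u\|\alpha\|_1$, moving along the segment from $(L,\alpha)$ to $(L,0)$ increases $\mathcal L$ by at most $\lambda_2\|\alpha\|_1/2$. It decreases the penalty by $\lambda_2\|\alpha\|_1$. Hence $\hat\alpha=0$. With $S=\mathsf f_U(\alpha^0)$, we get

$$\|\mathsf f_U(\Delta\alpha)\|_F^2=\|S\|_F^2\le\|S\|_\infty\|S\|_1\le\nu a\cdot u\|\alpha^0\|_1.$$

Together with **H** 2 and (3), this proves (i).

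**Step 2: the basic inequality.** We compare $(\hat L,0)$ with $(L^0,0)$ in (2). Taylor's formula at $X^0=L^0+S$ gives

$$\mathcal L(\hat L)\ge\mathcal L(X^0)+\langle G,\Delta L-S\rangle+\frac{\sigma_-^2}2\|\Delta L-S\|_\Omega^2,$$

$$\mathcal L(L^0)\le\mathcal L(X^0)-\langle G,S\rangle+\frac{\sigma_+^2}2\|S\|_\Omega^2.$$

Subtract, and use $\|\Delta L-S\|_\Omega^2\ge\frac12\|\Delta L\|_\Omega^2-\|S\|_\Omega^2$ and $|\langle G,\Delta L\rangle|\le\frac{\lambda_1}2\|\Delta L\|_*$. With $\mathsf D=\sigma_+^2\|S\|_F^2$, this yields

$$\frac{\sigma_-^2}4\|\Delta L\|_\Omega^2-\frac{\lambda_1}2\|\Delta L\|_*-\mathsf D\le\mathcal L(\hat L)-\mathcal L(L^0)\le\lambda_1\big(\|L^0\|_*-\|\hat L\|_*\big).$$

We bound the right side by the usual decomposition, as RKM do. Let $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $L^0$. Put $\Delta_2=P(\Delta L)Q$ and $\Delta_1=\Delta L-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2r$, $\|\Delta_1\|_F\le\|\Delta L\|_F$ and $\|L^0+\Delta_2\|_*=\|L^0\|_*+\|\Delta_2\|_*$. Therefore

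$$\|L^0\|_*-\|\hat L\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*\le2\|\Delta_1\|_*-\|\Delta L\|_*\le2\sqrt{2r}\,\|\Delta L\|_F-\|\Delta L\|_*,$$

and we obtain

$$\frac{\sigma_-^2}4\|\Delta L\|_\Omega^2+\frac{\lambda_1}2\|\Delta L\|_*\le2\sqrt{2r}\,\lambda_1\|\Delta L\|_F+\mathsf D. \tag{5}$$

**Step 3: from observed entries to all entries.** Suppose that (4) holds, and let $K$ satisfy $K\ge4/\sigma_-^2$ and $K\lambda_1\ge4a\tau$. Apply (4) to $B=\Delta L/(2a)$, then use (5):

$$\begin{aligned}\frac p2\|\Delta L\|_F^2&\le\|\Delta L\|_\Omega^2+2a\tau\|\Delta L\|_*+128a^2w^2\log d\\&\le2\sqrt{2r}\,K\lambda_1\|\Delta L\|_F+K\mathsf D+128a^2w^2\log d.\end{aligned}$$

Since $t^2\le At+A'$ implies $t^2\le A^2+2A'$, it follows that

$$\|\Delta L\|_F^2\le\frac{32K^2r\lambda_1^2}{p^2}+\frac{4K\mathsf D+512a^2w^2\log d}{p}. \tag{6}$$

**Step 4: the choice of $\eta$.** For (ii), we use the noise itself. Let $\rho=96b^3/\sigma_-^4$ and $q=\min\{t:\mathbb P(\|G\|\le t)\ge1/d\}$. By Lemma 1, Lemma 3 applies with $\eta_{ij}=\rho\zeta_{ij}$, $w=\rho b$ and $\tau=\rho q$. Moreover $\mathbb P(\|G\|<q)\le1/d$. Thus, with probability at least $1-2/d$, (4) holds and $\tau\le\rho\|G\|\le\rho\lambda_1/2$. Taking $K=4/\sigma_-^2+2a\rho$ in (6), and bounding $\mathsf D$ by (i), proves (ii).

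For (iii), take $\eta=4\epsilon$, $w=3$ and $\tau=8R$. Markov's inequality gives $\mathbb P(\|\Omega\odot\eta\|\le\tau)\ge1/2\ge1/d$, so (4) holds with probability at least $1-1/d$. Now use (6) with $K=4/\sigma_-^2+32aR/\lambda_1$ and $\mathsf D\le\lambda_2\|\alpha^0\|_1/4$. □

### 4.2 Proof of Theorem 2

Explicit penalties call for one standard estimate on operator norms. It is Corollary 3.12 and Remark 3.13 of Bandeira and van Handel [2016], applied to the self-adjoint dilation. RKM use the corresponding bound in expectation.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $A\in\mathbb R^{m_1\times m_2}$ have independent centered entries bounded by $\ell$, whose variances sum to at most $v^2$ in each row and each column. Then $\|A\|\le c_0(v+\ell\sqrt{\log d})$ with probability at least $1-1/d$.*

If $d<d_0$, the constraints in (2) bound both Frobenius errors by a constant. Otherwise, work on the event of Lemma 2. The condition on $\lambda_2$ in (3) holds, so Step 1 gives $\hat\alpha=0$ and the first bound.

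Note that $m_1,m_2\le\beta/p$. If $\beta\le1$, then $\|\Delta L\|_F^2\le4a^2m_1m_2\le4a^2/p^2$, which suffices. Assume now that $\beta\ge1$. Since

$$|\langle G,\Delta L\rangle|\le\frac{\lambda_1}2\|\Delta L\|_*+2a\|G''\|_1,$$

Step 2 gives (5) with

$$\mathsf D=\sigma_+^2\|S\|_F^2+2a\|G''\|_1\le C\big(u\|\alpha^0\|_1+p^{-1}+\log d\big).$$

By Proposition 1 for $\Sigma_R$, Lemma 3 applies with $\eta=4\epsilon$, $w=3$ and $\tau=4c_0(\sqrt\beta+\sqrt{\log d})\le C\lambda_1$. Outside a further event of probability at most $1/d$, (6) therefore holds with $K\le C$. This gives the second bound. □

## A Proof of Lemma 3

Number the entries from $1$ to $n=m_1m_2$. Let $\xi$ be a copy of $\Omega\odot\eta$ independent of $\Omega$, and set $\theta=1/(16w^2)$. All maxima are over $B\in[-1,1]^n$.

**One entry.** Fix an index $k$ and write $\pi=\pi_k$. For a continuous function $H$ on the cube, define

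$$Z(t)=\max_B\{H(B)+(\pi/2-t)B_k^2\},\qquad Z'(t)=\max_B\{H(B)+tB_k\}.$$

We claim that

$$\mathbb Ee^{\theta Z(\omega_k)}\;\mathbb Ee^{-\theta Z'(\xi_k)}\le1. \tag{7}$$

Let $B^0$ and $B^1$ attain $Z(0)$ and $Z(1)$. Put $x=B^0_k$, $y=B^1_k$ and $\delta=Z(0)-Z(1)$. Adding a constant to $H$ does not affect (7), so assume $H(B^0)=0$. Then $Z(\omega_k)=\pi x^2/2-\omega_k\delta$. Testing each maximizer in the other problem gives $y^2\le\delta\le x^2$, and hence

$$H(B^1)=\frac\pi2(x^2-y^2)+y^2-\delta\ge y^2-\delta.$$

Testing both maximizers in $Z'$, and using $y^2-\delta\le0$, we get $Z'(0)\ge0$ and

$$Z'(\eta_k)\ge V:=\max(\eta_kx,\eta_ky)+y^2-\delta.$$

Since $\eta_k$ is centered, $\mathbb E\max(\eta_kx,\eta_ky)=\frac12|x-y|\,\mathbb E|\eta_k|\ge2|x-y|\ge x^2-y^2$. Thus

$$\mathbb EV\ge x^2-\delta,\qquad|V|\le|x|(1+|\eta_k|).$$

Because $\theta w|x|\le1$ and $4e^{1/w}\le7$, the exponential series gives

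$$\mathbb Ee^{-\theta V}-1\le-\theta\,\mathbb EV+(\theta wx)^2\,\mathbb Ee^{(1+|\eta_k|)/w}\le\theta\Big(\delta-\frac9{16}x^2\Big).$$

Also $e^{-\theta\delta}-1\le-\theta\delta+\theta^2\delta^2/2\le\theta(-\delta+x^2/16)$. Using $\log(1+t)\le t$ twice, we obtain

$$\log\mathbb Ee^{\theta Z(\omega_k)}\le\frac{\theta\pi x^2}2+\pi(e^{-\theta\delta}-1)\le\pi\theta\Big(\frac9{16}x^2-\delta\Big),$$

$$\log\mathbb Ee^{-\theta Z'(\xi_k)}\le\pi\big(\mathbb Ee^{-\theta V}-1\big)\le\pi\theta\Big(\delta-\frac9{16}x^2\Big).$$

The two bounds sum to zero, which proves (7).

**All entries.** For $0\le k\le n$, let

$$F_k=\exp\Big(\theta\max_B\Big\{\sum_{l\le k}\Big(\frac{\pi_l}2-\omega_l\Big)B_l^2+\sum_{l>k}\xi_lB_l-\tau\|B\|_*\Big\}\Big),\qquad\phi_k=\frac1{\mathbb E_\Omega F_k}.$$

A subscript on $\mathbb E$ indicates the variables being integrated. Taking $B=0$ shows that $F_k\ge1$, so $\phi_k$ is a function of $\xi$ with values in $(0,1]$.

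With all variables except $\omega_k$ and $\xi_k$ fixed, (7) reads $\mathbb E_{\omega_k}[F_k]\,\mathbb E_{\xi_k}[1/F_{k-1}]\le1$. By the Cauchy–Schwarz inequality,

$$(\mathbb E_{\xi_k}\phi_{k-1})^2\,\mathbb E_{\omega_k}[F_k]\le\mathbb E_{\xi_k}[\phi_{k-1}^2F_{k-1}]\;\mathbb E_{\xi_k}[1/F_{k-1}]\;\mathbb E_{\omega_k}[F_k]\le\mathbb E_{\xi_k}[\phi_{k-1}^2F_{k-1}].$$

Integrating over $\Omega$ gives $(\mathbb E_{\xi_k}\phi_{k-1})^2/\phi_k\le\mathbb E_{\xi_k}\phi_{k-1}$, that is, $\mathbb E_{\xi_k}\phi_{k-1}\le\phi_k$. Consequently

$$\mathbb E[1/F_0]=\mathbb E\phi_0\le\dots\le\mathbb E\phi_n=1/\mathbb EF_n.$$

When $\|\xi\|\le\tau$, we have $\langle\xi,B\rangle\le\tau\|B\|_*$ for all $B$, so $F_0=1$. Hence $\mathbb E[1/F_0]\ge1/d$ and $\mathbb EF_n\le d$. By Markov's inequality, $F_n\le d^2$ with probability at least $1-1/d$, and this is (4). □

## B Proof of Lemma 2

Lemma 1 with $z=\gamma$ and a union bound give

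$$\mathbb P\big(\|G\|_\infty>6\gamma^{-1}\log d\big)\le2e^{\sigma_+^2\gamma^2/2}d^{-4},$$

which is at most $1/d$ for $d\ge d_0$.

Set $v=\sigma_+\sqrt\beta$, $\ell=c^*v/(4c_0)$ and $T_{ij}=G_{ij}\mathbf 1\{|G_{ij}|>\ell\}$. Define $G''=T-\mathbb ET$, so that $G'=(G-T)-\mathbb E(G-T)$. The entries of $G'$ are independent, centered and bounded by $2\ell$, with variances at most $\pi_{ij}\sigma_+^2$. By Proposition 1, for $d\ge d_0$ and with probability at least $1-1/d$,

$$\|G'\|\le c_0v+\tfrac12c^*v\sqrt{\log d}\le c^*v\sqrt{\log d}.$$

Finally, $\sum\pi_{ij}\le m_1\beta\le\beta^2/p$, so Lemma 1 gives

$$\log\mathbb Ee^{\|T\|_1/(2b)}\le\sum_{i,j}\pi_{ij}\,\mathbb E\big[e^{|\zeta_{ij}|/(2b)}\mathbf 1\{|\zeta_{ij}|>\ell\}\big]\le\frac{4\beta^2e^{-\ell/(2b)}}p\le\frac Cp.$$

The last step holds because $\ell$ is a constant multiple of $\sqrt\beta$. Jensen's inequality yields $\mathbb E\|T\|_1\le C/p$, and Markov's inequality yields $\|T\|_1\le C(p^{-1}+\log d)$ with probability at least $1-1/d$. The lemma follows from $\|G''\|_1\le\|T\|_1+\mathbb E\|T\|_1$. □
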